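# SHARP INCLUSION THEOREMS FOR MEROMORPHIC $p$-VALENT FUNCTIONS WITH MISSING COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask how large the gap $m$ in $f(z)=z^{-p}(1+a_mz^m+\cdots)$ must be for the Bernardi operator $\mathbb I_\gamma$, $\gamma>0$, to preserve meromorphic starlikeness and close-to-convexity. Starlikeness of order $\alpha$ is preserved exactly when one hypergeometric function has no zero in the unit disk. For $m=\gamma=1$ this means $p-\alpha\le 5/2$. Close-to-convexity, defined with a rotation factor and a starlike function with the same gap, is preserved exactly when $m\ge 2p$. We also prove a Briot–Bouquet theorem whose dominant need not be univalent, and a Grace–Heawood theorem in the disk for every real degree greater than 2.

**KEYWORDS:** meromorphic functions; differential subordination; Bernardi operator; close-to-convex functions; Grace–Heawood theorem.

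**AMS Subject Classification:** 30C45, 30C80, 30C15.

## 1. INTRODUCTION

Write $\mathcal U_r=\{|z|<r\}$, $\mathcal U=\mathcal U_1$ and $\mathcal U^*=\mathcal U\setminus\{0\}$. The notation $u\prec v$ means that $u=v\circ w$ for an analytic $w:\mathcal U\to\mathcal U$ with $w(0)=0$. For positive integers $p,m$, let $\Sigma_{p,m}$ consist of the functions
$$f(z)=z^{-p}\left(1+a_mz^m+a_{m+1}z^{m+1}+\cdots\right)$$
analytic in $\mathcal U^*$. We call $m$ the *gap*.

For $h$ convex univalent in $\mathcal U$ with $h(0)=1$, put
$$S_{p,m}(h)=\Big\{f\in\Sigma_{p,m}:\ -\frac{zf'(z)}{pf(z)}\prec h(z)\Big\}.$$
When $h(\mathcal U)=\{\operatorname{Re}w>\alpha/p\}$, $0\le\alpha<p$, this is the class $MS^*_{p,m}(\alpha)$ of starlike functions of order $\alpha$. The close-to-convex class $MC_{p,m}(\alpha)$ consists of those $f\in\Sigma_{p,m}$ for which
$$\operatorname{Re}\Big\{-e^{i\vartheta}\frac{zf'(z)}{g(z)}\Big\}>0\qquad(z\in\mathcal U)$$
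for some $g\in MS^*_{p,m}(\alpha)$ and some real $\vartheta$ (compare [7]).

We study the operators
$$Df(z)=z^{-p}\big(z^{p+1}f(z)\big)',\qquad \mathbb I_\gamma f(z)=\frac{\gamma}{z^{\gamma+p}}\int_0^zt^{\gamma+p-1}f(t)\,dt\quad(\gamma>0).$$
Both are bijections of $\Sigma_{p,m}$, and $D=\mathbb I_1^{-1}$. Thus an inclusion between classes defined through $D^{n+1}$ and $D^n$ amounts to a preservation property of $\mathbb I_1$.

Such inclusions appear in Uralegaddi and Somanatha [16] and in Aouf and Hossen [1]. For $p=1$, the action of the integral operator on starlike functions was studied by Bajpai [2] and by Mocanu and Sălăgean [10]. Juma [6] considered both operators on starlike and strongly close-to-convex functions of the form $z^{-p}+a_pz^p+\cdots$, that is, with $m=2p$. This gap is not used in the arguments of [6]. We ask which gap the inclusions actually require.

To see the difficulty, put $G=z^pf$ and $F=z^p\,\mathbb I_\gamma f$. Then $zF'+\gamma F=\gamma G$, and so
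$$P:=\frac{\gamma G}{F}=\gamma+p+\frac{z(\mathbb I_\gamma f)'}{\mathbb I_\gamma f}\qquad\text{satisfies}\qquad P+\frac{zP'}{P}=\gamma+p+\frac{zf'}{f}.\tag{1.1}$$
The usual tool is the Briot–Bouquet theorem of Eenigenburg, Miller, Mocanu and Reade [3]. Here it requires $\operatorname{Re}(\gamma+p-ph)>0$. It therefore suits classes in which $\operatorname{Re}(-zf'/f)$ is also bounded above, such as those of Totoi [15], but it does not apply to $MS^*_{p,m}(\alpha)$. The obstacle is real, because $P$ may have poles. For example,
$$f(z)=\frac{(1-z)^6}{z^3}\in MS^*_{3,1}(0),\qquad\text{but}\qquad \mathbb I_1f(z)=\frac{1-(1-z)^7}{7z^4}$$
vanishes at $1-e^{2\pi i/7}\in\mathcal U$.

Our answers are expressed through
$$\kappa=\frac{2(p-\alpha)}{m},\qquad b=\frac\gamma m,\qquad \Phi_{\kappa,b}(z)=b\int_0^1t^{b-1}(1-tz)^\kappa dt={}_2F_1(-\kappa,b;b+1;z).\tag{1.2}$$

Theorem 2.1 shows that $\mathbb I_\gamma$ preserves $MS^*_{p,m}(\alpha)$ if and only if $\Phi_{\kappa,b}\ne0$ in $\mathcal U$. For $\alpha=0$ and $\gamma=1$, the least gap that works is asymptotic to $2p/\log_2p$.

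Theorem 2.2 shows that the least gap that works for $MC_{p,m}(0)$ is $2p$, for every $\gamma>0$. This is precisely the gap in [6].

Theorem 2.3 extends the Grace–Heawood theorem to real degree. It gives the sharp radius of starlikeness when the inclusion fails for $m=\gamma=1$.

Three lemmas will be used.

**Lemma 1.1** ([5], [9]). *Let $\omega\not\equiv0$ be analytic in $\mathcal U_R$, with $\omega(z)=O(z^m)$ at $0$. If $0<|z_0|<R$ and $|\omega(z_0)|=\max_{|z|\le|z_0|}|\omega(z)|$, then $z_0\omega'(z_0)/\omega(z_0)$ is real and at least $m$.*

**Lemma 1.2** ([8]). *Let $h$ be convex univalent in $\mathcal U$. Let $u,\lambda$ be analytic in $\mathcal U$, with $u(0)=h(0)$ and $\operatorname{Re}\lambda\ge0$. If $u+\lambda zu'\prec h$, then $u\prec h$.*

**Lemma 1.3.** *Let $P$ be analytic and zero-free in $\mathcal U_R$, with $P(0)>0$. If $\operatorname{Re}(P+zP'/P)<\beta$ in $\mathcal U_R$, then $\operatorname{Re}P<\beta$ in $\mathcal U_R$.*

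**Proof.** Let $r<R$, and let $z_0$, $|z_0|=r$, maximize $\operatorname{Re}P$ on $|z|\le r$. Then $z_0P'(z_0)\ge0$ and $\operatorname{Re}P(z_0)>0$. Hence $\operatorname{Re}P\le\operatorname{Re}(P+zP'/P)<\beta$ at $z_0$. □

## 2. MAIN RESULTS

We begin with a Briot–Bouquet theorem. It is known when $Q$ is univalent and $P$ is assumed analytic (see [3] and [9, Section 3.2]). We can make neither assumption. The absence of poles is what we need to prove, and our dominant behaves like $(1-z)^\kappa$ near $z=1$, so it is not univalent for $\kappa>2$.

**Proposition 2.1.** *Let $H$ be convex univalent in $\mathcal U$ with $H(0)=\gamma>0$. Suppose that $Q$ is analytic in $\mathcal U$ and*
$$Q+m\frac{zQ'}{Q}=H,\qquad Q\prec H.\tag{2.1}$$
*Let $P$ be meromorphic in $\mathcal U$, with $P(z)=\gamma+O(z^m)$ at $0$ and $P+zP'/P\prec H$. Then $P=Q\circ\omega$, where $\omega$ is analytic in $\mathcal U$ and $|\omega(z)|\le|z|^m$. In particular, $P$ has no poles.*

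**Proof.** Write $Q=H\circ\sigma$ and $P+zP'/P=H\circ w$. The Schwarz lemma gives $|w(z)|\le|z|^m$. By (2.1), $Q$ has no zeros and $\sigma'(0)=\gamma/(\gamma+m)$. Thus $Q'(0)\neq0$, and $|\sigma(\zeta)|<|\zeta|$ for $\zeta\in\mathcal U^*$. Since $H$ is univalent,
$$m\zeta Q'(\zeta)=Q(\zeta)\big(H(\zeta)-H(\sigma(\zeta))\big)\ne0\qquad(\zeta\in\mathcal U^*).$$
So $Q'$ has no zeros in $\mathcal U$.

Near $0$ define $\omega=Q^{-1}\circ P$, with $\omega(0)=0$. Then $\omega(z)=O(z^m)$, and we may assume $\omega\not\equiv0$. Let $R\le1$ be the largest radius for which $\omega$ extends to an analytic map $\mathcal U_R\to\mathcal U$. We have $P=Q\circ\omega$ in $\mathcal U_R$.

Fix $0<r<R$. Let $z_0$, $|z_0|=r$, maximize $|\omega|$ on $|z|\le r$, and put $\zeta=\omega(z_0)$. By Lemma 1.1, $z_0\omega'(z_0)=k\zeta$ with $k\ge m$. Hence $H(w(z_0))=Q(\zeta)+\frac km(H(\zeta)-Q(\zeta))$, that is,
$$H(\zeta)=\frac mk\,H(w(z_0))+\Big(1-\frac mk\Big)H(\sigma(\zeta)).$$
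A convex univalent function maps each disk $\mathcal U_\rho$ onto a convex set. If $|w(z_0)|<|\zeta|$, the right side would therefore lie in $H(\mathcal U_{|\zeta|})$, which does not contain $H(\zeta)$. Thus $|\zeta|\le|w(z_0)|\le r^m$, and $|\omega(z)|\le|z|^m$ in $\mathcal U_R$.

Suppose that $R<1$. The function $\omega$ solves
$$\omega'=\Psi(z,\omega),\qquad \Psi(z,\zeta)=\frac{Q(\zeta)\big(H(w(z))-Q(\zeta)\big)}{zQ'(\zeta)},$$
and $\Psi$ is analytic in $\mathcal U^*\times\mathcal U$. The points $(z,\omega(z))$ with $R/2\le|z|<R$ lie in a compact subset of this domain. By Cauchy's existence theorem, $\omega$ continues analytically, with values in $\mathcal U$, to a disk of fixed radius about each such $z$. If two of these disks meet, their intersection meets $\mathcal U_R$, so the continuations agree. This contradicts the maximality of $R$. □

It follows that preservation of a class is decided by a single function.

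**Corollary 2.1.** *Let $h$ be convex univalent with $h(0)=1$, and define $f_h\in\Sigma_{p,m}$ by $-zf_h'(z)/(pf_h(z))=h(z^m)$. Then $\mathbb I_\gamma$ preserves $S_{p,m}(h)$ if and only if $\mathbb I_\gamma f_h\in S_{p,m}(h)$.*

**Proof.** Necessity is clear. For sufficiency, put $H=\gamma+p-ph$. For $f=f_h$, the function $P$ in (1.1) has the form $Q(z^m)$, and the hypothesis says that $Q$ satisfies (2.1). For any $f\in S_{p,m}(h)$, Proposition 2.1 now gives $P\prec Q\prec H$. By (1.1), $\mathbb I_\gamma f\in S_{p,m}(h)$. □

Next we determine when $\Phi_{\kappa,b}$ is zero-free, treating $\kappa$ and $b$ as arbitrary positive numbers.

**Proposition 2.2.** *For each $b>0$ there is a finite number $\kappa^*(b)$ such that $\Phi_{\kappa,b}\ne0$ in $\mathcal U$ if and only if $\kappa\le\kappa^*(b)$. Moreover:*

(i) *$\kappa^*(1)=5$;*

(ii) *$\kappa^*(b)\ge5$ for $b<1$, and $4\le\kappa^*(b)<5$ for $b>1$;*

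(iii) *$\kappa^*(b)\sim\log_2(1/b)$ as $b\to0$.*

**Proof.** Since $z\Phi_{\kappa,b}'+b\Phi_{\kappa,b}=b(1-z)^\kappa$, the meromorphic function $Q_\kappa=b(1-z)^\kappa/\Phi_{\kappa,b}$ satisfies
$$Q_\kappa+\frac{zQ_\kappa'}{Q_\kappa}=H_\kappa,\qquad H_\kappa(z)=b-\frac{\kappa z}{1-z}.\tag{2.2}$$
The function $H_\kappa$ maps $\mathcal U$ onto $\{\operatorname{Re}w<b+\kappa/2\}$.

Suppose that $\Phi_{\kappa,b}$ is zero-free. Lemma 1.3 gives $Q_\kappa\prec H_\kappa$. For $0<\kappa'<\kappa$ we have $H_{\kappa'}\prec H_\kappa$, so Proposition 2.1, with $m=1$, shows that $Q_{\kappa'}$ has no poles. Thus $\Phi_{\kappa',b}$ is zero-free as well. The set of such $\kappa$ is closed in $(0,\infty)$ by Hurwitz's theorem, and we show below that it contains $4$.

This set is also bounded. As $\kappa\to\infty$, $\Phi_{\kappa,b}(-u/\kappa)$ tends locally uniformly to $b\int_0^1t^{b-1}e^{tu}dt$. The limit has exponential type and is not of the form $e^{cu}$, so it has a zero by Hadamard's theorem. Hence $\Phi_{\kappa,b}$ has a zero in $\mathcal U$ for large $\kappa$.

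(i) We have $\Phi_{\kappa,1}(z)=\big(1-(1-z)^{\kappa+1}\big)/\big((\kappa+1)z\big)$. Its zeros satisfy $\log(1-z)=2\pi ik/(\kappa+1)$ with $k\ne0$ an integer. There is one in $\mathcal U$ exactly when $2\pi/(\kappa+1)<\pi/3$.

(ii) Let $N$ be a positive integer. Writing $1-tz=(1-t)+t(1-z)$ shows that $\Phi_{N,b}$ is a positive multiple of $\sum_{k=0}^N(b)_k(1-z)^k/k!$. Put $z=(v-1)/(v+1)$. The zeros in $\mathcal U$ then correspond to the zeros in $\operatorname{Re}v>0$ of
$$\sum_{k=0}^N\frac{(b)_k}{k!}2^k(v+1)^{N-k}=\sum_{k=0}^Nd_kv^{N-k}.$$
All the $d_k$ are positive. The sum is the polynomial part at infinity of $(v+1)^{N+b}(v-1)^{-b}$, so the $d_k$ are Taylor coefficients of $(1+x)^{N+b}(1-x)^{-b}$. With $A=N+2b$, this gives
$$d_0=1,\qquad d_1=A,\qquad (k+1)d_{k+1}=Ad_k-(N-k+1)d_{k-1}.$$

We use the Liénard–Chipart criterion [4, Chapter XV]. A monic quartic with positive coefficients has all its zeros in $\operatorname{Re}v<0$ if and only if its Hurwitz determinant $\Delta_3$ is positive. For a quintic the conditions are $\Delta_2>0$ and $\Delta_4>0$.

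For $N=4$,
$$d_2=\frac{A^2-4}{2},\qquad d_3=\frac{A(A^2-10)}6,\qquad d_4=\frac{A^4-16A^2+24}{24},$$
and
$$\Delta_3=d_3(d_1d_2-d_3)-d_1^2d_4=\frac{A^2(A^2+8)(A^2-4)}{72}>0.$$
Thus $\kappa^*(b)\ge4$ for every $b$.

For $N=5$,
$$d_2=\frac{A^2-5}{2},\quad d_3=\frac{A(A^2-13)}6,\quad d_4=\frac{A^4-22A^2+45}{24},\quad d_5=\frac{A(A^4-30A^2+149)}{120}.$$
Here $\Delta_2=d_1d_2-d_3=A(A^2-1)/3>0$, and
$$\Delta_4=\Delta_2(d_3d_4-d_2d_5)-(d_1d_4-d_5)^2=\frac{A^2(A^2-1)^2(A^2-9)(49-A^2)}{5400}.$$
If $b<1$, then $\Delta_4>0$, so $\kappa^*(b)\ge5$. If $b>1$, then $\Delta_4<0$. Some zero must then have $\operatorname{Re}v>0$, since otherwise $\Delta_4\ge0$ by continuity. So $\kappa^*(b)<5$.

(iii) For $\kappa\ge1$, $z\in\mathcal U$ and $0\le t\le1$,
$$|(1-tz)^\kappa-1|\le(1+t)^\kappa-1\le t(2^\kappa-1).$$
Hence $|\Phi_{\kappa,b}-1|<b2^\kappa$, and $\kappa^*(b)\ge\log_2(1/b)$ for $b\le1/2$.

For the upper bound fix $r\in(0,1)$. For small $b$, let $\kappa$ be the larger solution of $b(1+r)^{\kappa+1}=r\kappa$. Then $\kappa\sim\log(1/b)/\log(1+r)$. Put $z=-r-(1+r)u/\kappa$, with $u$ in a compact set. The part of the integral (1.2) over $[0,1/2]$ equals
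$$2^{-b}+O\big(b\kappa(1+|z|/2)^\kappa\big),$$
which tends to $1$. With $t=1-y/\kappa$, the remaining part is
$$\frac r{1+r}\int_0^{\kappa/2}t^{b-1}\Big(1-\frac{ry}{(1+r)\kappa}+\frac{tu}{\kappa}\Big)^\kappa dy.$$
The integrand is bounded by $2e^{|u|-ry/(1+r)}$, so this part tends to $e^u$, locally uniformly in $u$. Since $1+e^u$ has zeros, Hurwitz's theorem gives $\kappa^*(b)<\kappa$ for small $b$. Now let $r\to1$. □

From here on, $\kappa$ and $b$ have the values (1.2).

**Theorem 2.1.** *The operator $\mathbb I_\gamma$ preserves $MS^*_{p,m}(\alpha)$ if and only if*
$$\frac{2(p-\alpha)}m\le\kappa^*\Big(\frac\gamma m\Big).$$
*In that case every function in the image is starlike of order*
$$p+\gamma-\gamma\sup_{z\in\mathcal U}\operatorname{Re}\frac{(1-z)^\kappa}{\Phi_{\kappa,b}(z)},$$
*and this order is best possible.*

**Proof.** The test function of Corollary 2.1 is $f_h=z^{-p}(1-z^m)^\kappa$, and $\mathbb I_\gamma f_h=z^{-p}\Phi_{\kappa,b}(z^m)$. If $\kappa>\kappa^*(b)$, this transform vanishes in $\mathcal U^*$ and so is not starlike.

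If $\kappa\le\kappa^*(b)$, then (2.2) and Lemma 1.3 show that $Q=mQ_\kappa$ and $H=mH_\kappa=\gamma+p-ph$ satisfy (2.1). By Proposition 2.1, $P(\mathcal U)\subset Q(\mathcal U)$ for every $f\in MS^*_{p,m}(\alpha)$, with equality for $f=f_h$. Both assertions follow from (1.1). □

**Corollary 2.2.** *For an integer $n\ge0$, let $S^n_{p,m}(\alpha)=\{f\in\Sigma_{p,m}:D^nf\in MS^*_{p,m}(\alpha)\}$.*

(i) *$S^{n+1}_{p,1}(\alpha)\subset S^n_{p,1}(\alpha)$ if and only if $p-\alpha\le5/2$.*

(ii) *For $p\le2$, every $\mathbb I_\gamma$ with $\gamma>0$ preserves $MS^*_{p,1}(0)$. For $p\ge3$, no $\mathbb I_\gamma$ with $\gamma\ge1$ does.*

(iii) *The least $m$ for which $S^{n+1}_{p,m}(0)\subset S^n_{p,m}(0)$ is asymptotic to $2p/\log_2p$ as $p\to\infty$.*

**Proof.** Combine Theorem 2.1, Proposition 2.2 and $D=\mathbb I_1^{-1}$. In (iii) the condition is $2p\le m\kappa^*(1/m)$, and the right side is asymptotic to $m\log_2m$. □

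Close-to-convexity requires a larger gap. Part (a) below follows by the standard method, and a sector $h(\mathcal U)$ gives the strongly close-to-convex case. The main content lies in the converses (b) and (c).

**Theorem 2.2.** *Let $\gamma>0$ and $0\le\alpha<p$.*

(a) *Suppose that $m\ge2(p-\alpha)$. Let $f\in\Sigma_{p,m}$ and $g\in MS^*_{p,m}(\alpha)$, and let $h$ be convex univalent with $h(0)=1$. Then $\mathbb I_\gamma g\in MS^*_{p,m}(\alpha)$, and*
$$-\frac{zf'}{pg}\prec h\quad\Longrightarrow\quad-\frac{z(\mathbb I_\gamma f)'}{p\,\mathbb I_\gamma g}\prec h.$$

(b) *Suppose that $m<2(p-\alpha)$. Then there are $f\in\Sigma_{p,m}$ and $g$, with $g,\mathbb I_\gamma g\in MS^*_{p,m}(\alpha)$, such that $\operatorname{Re}(-zf'/g)>0$ in $\mathcal U$ but $\operatorname{Re}\big(-z(\mathbb I_\gamma f)'/\mathbb I_\gamma g\big)$ is unbounded below.*

(c) *Suppose that $m<2(p-\alpha)$, and that $m\ne p$ or $\alpha\le p/6$. Then there is $f\in MC_{p,m}(\alpha)$ such that $(\mathbb I_\gamma f)'$ vanishes in $\mathcal U^*$.*

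**Proof.** (a) Here $\kappa\le1$, so Theorem 2.1 applies to $g$. Form $G,F,P$ from $g$ as in (1.1). Then $P\prec mQ_\kappa$, and
$$\frac1{Q_\kappa(z)}=\int_0^1t^{b-1}\Big(t+\frac{1-t}{1-z}\Big)^\kappa dt$$
has positive real part. Hence $\operatorname{Re}(1/P)>0$.

Put $U=-zf'/(pg)$ and $u=-z(\mathbb I_\gamma f)'/(p\,\mathbb I_\gamma g)$. Since $\mathbb I_\gamma$ commutes with $z\,d/dz$, we have $z(uF)'+\gamma uF=\gamma UG$. This says that $u+zu'/P=U$, and Lemma 1.2 gives $u\prec h$.

We prove (b) and (c) by one construction.

*Step 1: reduction.* Put
$$s=\min\{\kappa,5/3\}\in(1,2),\qquad K(\zeta)=(1-\zeta)^s=\sum_k c_k\zeta^k,\qquad g(z)=z^{-p}K(z^m).$$
The function $g$ is starlike of order $p-ms/2\ge\alpha$. So is $\mathbb I_\gamma g$, by Theorem 2.1. Write $\mathcal BW(\zeta)=b\int_0^1t^{b-1}W(t\zeta)dt$, and put $j=p/m$.

Call an analytic function $U$ on $\mathcal U$ *admissible* if $U(0)=1$ and, when $j$ is an integer, the coefficient of $\zeta^j$ in $KU$ vanishes. The last condition excludes a residue. Hence, for admissible $U$, there is $f\in\Sigma_{p,m}$ with
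$$-zf'=pg\,U(z^m),\qquad -z(\mathbb I_\gamma f)'=pz^{-p}\mathcal B(KU)(z^m),\qquad \mathbb I_\gamma g=z^{-p}\mathcal BK(z^m).\tag{2.3}$$

*Step 2: unperturbed functions.* For $0\le\vartheta<\pi/2$ define the admissible functions
$$U_\vartheta(\zeta)=\begin{cases}1,& j\notin\mathbb Z,\\ 1-c_j\zeta^j,& j=2,3,\dots,\\ 1+s\zeta/(1-\rho e^{i\vartheta}\zeta),& j=1,\end{cases}$$
where $\rho<1$ is close to $1$. On $\overline{\mathcal U}$, $\operatorname{Re}(e^{i\vartheta}U_\vartheta)$ is bounded below, in the three cases, by
$$\cos\vartheta,\qquad \cos\vartheta-c_j,\qquad \cos\vartheta-\frac s{1+\rho}.$$
Put $\vartheta_0=\pi-s\pi/2$. For integers $j\ge2$,
$$0<c_j\le \frac{s(s-1)}2<s-1\le\sin\frac{(s-1)\pi}2=\cos\vartheta_0.$$
Thus each of the three bounds is positive at $\vartheta=0$.

Under the hypotheses of (c), the relevant bound is positive on an interval $[0,\vartheta_1]$ with $\vartheta_0<\vartheta_1<\pi/2$. This is clear in the first two cases. If $j=1$, then $\alpha\le p/6$ gives $s=5/3$, and $\cos\vartheta_0=\sqrt3/2>s/2$.

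Put $N_\vartheta=\mathcal B(KU_\vartheta)$. It is continuous in $(\vartheta,\zeta)$. Since $K'$ is bounded, it is also Lipschitz in $\zeta\in\overline{\mathcal U}$, uniformly in $\vartheta$. On $[0,1]$ we have $\operatorname{Re}U_\vartheta>0$ and $\operatorname{Im}U_\vartheta\ge0$. So $\psi(\vartheta)=\arg N_\vartheta(1)$ is continuous, lies in $[0,\pi/2)$, and vanishes at $\vartheta=0$.

*Step 3: a logarithmic perturbation.* Let $\xi=e^{i\tau}$, where $\tau>0$ is small. Note that $\arg K(\xi)\to-s\pi/2$ as $\tau\to0$. Put
$$V(\zeta)=\frac{\zeta}{\xi-\zeta}-d\zeta^j,\qquad U=U_\vartheta+\varepsilon e^{-i\vartheta}V.$$
Here $d$ is chosen so that the coefficient of $\zeta^j$ in $KV$ vanishes, and the term $d\zeta^j$ is omitted if $j\notin\mathbb Z$. Then $U$ is admissible. Since $\operatorname{Re}V$ is bounded below, $\operatorname{Re}(e^{i\vartheta}U)>0$ for small $\varepsilon>0$. This holds for $\vartheta=0$ in (b), and uniformly for $\vartheta\in[0,\vartheta_1]$ in (c).

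Write $\zeta=\xi x$ and $x=1-e^{-\lambda}$, where $|\operatorname{Im}\lambda|\le1$ and $\operatorname{Re}\lambda$ is large, so that $\zeta\in\mathcal U^*$. The function $K(\zeta)V(\zeta)-K(\xi)\zeta/(\xi-\zeta)$ is continuous on $\overline{\mathcal U}$. Also,
$$\int_0^1\frac{t^bx}{1-tx}\,dt=\lambda+\int_0^1\frac{(t^b-1)x}{1-tx}\,dt,$$
and the last integral has a limit as $x\to1$, because $|1-tx|\ge1-t$. Hence there is a constant $C$ such that
$$\mathcal B(KV)(\zeta)=K(\xi)\big(b\lambda+C+o(1)\big)\qquad(\operatorname{Re}\lambda\to\infty).\tag{2.4}$$

*Step 4: proof of (b).* Since $\mathcal BK(1)>0$ and $1<s<2$, we can fix $\tau$ so that $\operatorname{Re}\big(K(\xi)/\mathcal BK(\xi)\big)<0$. Take $\vartheta=0$, fix a small $\varepsilon$, and let $\lambda\to+\infty$ through real values. By (2.4),
$$\frac{\mathcal B(KU)(\zeta)}{\mathcal BK(\zeta)}=\varepsilon b\lambda\Big(\frac{K(\xi)}{\mathcal BK(\xi)}+o(1)\Big).$$
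The real part tends to $-\infty$, and (b) follows from (2.3).

*Step 5: proof of (c).* The continuous function $\chi(\vartheta)=\vartheta+\psi(\vartheta)+s\pi/2$ exceeds $\pi/2$ on $[0,\vartheta_1]$, and $\chi(0)<\pi<\chi(\vartheta_1)$. By decreasing $\vartheta_1$ if necessary, we keep these properties and also have $\chi<3\pi/2$ on $[0,\vartheta_1]$.

Put $L(\vartheta)=e^{i\vartheta}N_\vartheta(\xi)/K(\xi)$. As $\tau\to0$, $\arg L\to\chi$ uniformly. We may therefore fix $\tau$ so that
$$\operatorname{Re}L<0\ \text{ on }[0,\vartheta_1],\qquad \operatorname{Im}L(0)>0>\operatorname{Im}L(\vartheta_1).$$
For each small $\varepsilon$, choose $\vartheta\in[0,\vartheta_1]$ with $\operatorname{Im}(L(\vartheta)+\varepsilon C)=0$. Then
$$\lambda_\varepsilon=-\frac{L(\vartheta)+\varepsilon C}{\varepsilon b}$$
is real and exceeds $c/\varepsilon$ for some fixed $c>0$. On the circle $|\lambda-\lambda_\varepsilon|=1$, (2.4) and the Lipschitz bound for $N_\vartheta$ give
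$$\frac{e^{i\vartheta}\mathcal B(KU)(\zeta)}{K(\xi)}=L(\vartheta)+O(e^{-\lambda_\varepsilon})+\varepsilon\big(b\lambda+C+o(1)\big)=\varepsilon b(\lambda-\lambda_\varepsilon)+o(\varepsilon).$$
By Rouché's theorem, $\mathcal B(KU)$ vanishes in $\mathcal U^*$ when $\varepsilon$ is small. By (2.3), so does $(\mathbb I_\gamma f)'$. □

A close-to-convex function has no critical point in $\mathcal U^*$. Applying (a) to half-planes, and then (c), we obtain the following.

**Corollary 2.3.** *Let $\gamma>0$, and suppose that $m\ne p$ or $\alpha\le p/6$. Then $\mathbb I_\gamma$ preserves $MC_{p,m}(\alpha)$ if and only if $m\ge2(p-\alpha)$. In particular, for all $p$, $m$ and $\gamma>0$,*
$$\mathbb I_\gamma\big(MC_{p,m}(0)\big)\subset MC_{p,m}(0)\iff m\ge2p.$$

Thus no $\mathbb I_\gamma$ preserves the classical class $MC_{1,1}(0)$. When $m=p$ and $p/6<\alpha<p/2$, Theorem 2.2(b) shows that $\mathbb I_\gamma g$ need not serve as the starlike function for $\mathbb I_\gamma f$ with the same $\vartheta$. We leave open whether another choice always works in that range.

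We finally ask in which disk starlikeness survives when the inclusion of Corollary 2.2(i) fails. For real $\nu>2$, let $\mathcal G_\nu$ be the class of locally univalent analytic functions $\varphi$ on $\mathcal U$ with
$$\operatorname{Re}\Big(1+\frac{z\varphi''(z)}{\varphi'(z)}\Big)<\frac{\nu+1}2.$$
Ozaki [12] proved that this condition implies univalence when $\nu=2$. It does not for $\nu>2$ (see [11]).

For an integer $\nu$, the class contains the polynomials of degree $\nu$ without critical points in $\mathcal U$. For these polynomials, the next result is the theorem of Grace and Heawood, together with the Alexander–Kakeya radius (see [14]). The classical proof uses apolarity, which needs an integer degree. We use instead an extremal argument modeled on those of Pommerenke [13] for linearly invariant families.

**Theorem 2.3.** *Let $\nu>2$ be real, and let $z_1,z_2\in\mathcal U$ be distinct. Some $\varphi\in\mathcal G_\nu$ satisfies $\varphi(z_1)=\varphi(z_2)$ if and only if*
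$$\big|z_2-e^{\pm2\pi i/\nu}z_1\big|\ge2\sin\frac\pi\nu\tag{2.5}$$
*for at least one choice of sign. In particular, the radius of univalence of $\mathcal G_\nu$ is $\sin(\pi/\nu)$.*

**Proof.** Put $\ell(x)=\log(1-xz_2)-\log(1-xz_1)$ and $E=\ell(\overline{\mathcal U})$. Since $|\operatorname{Im}\ell|<\pi$, the equation $\ell(x)=\pm2\pi i/\nu$ is equivalent to
$$1-e^{\pm2\pi i/\nu}=x\big(z_2-e^{\pm2\pi i/\nu}z_1\big).$$
Thus (2.5) says that $\pm2\pi i/\nu\in E$. If it holds, the corresponding function $\varphi(z)=(1-xz)^\nu$ proves sufficiency.

For necessity, the Herglotz formula shows that $\varphi'$ is a constant multiple of
$$G_\mu(z)=\exp\Big((\nu-1)\int\log(1-xz)\,d\mu(x)\Big)$$
for a probability measure $\mu$ on $\overline{\mathcal U}$. Let $r\le1$ be the least number for which some probability measure $\mu$ on $\{|x|\le r\}$ satisfies $\int_{z_1}^{z_2}G_\mu\,dz=0$. The minimum is attained by weak compactness, and $r>0$. Take such a $\mu$, put $G=G_\mu$ and $R=1/r$, and let $\varphi$ now denote a primitive of $G$ in $\mathcal U_R$.

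*Step 1: there is $x_0$ with $|x_0|\le r$ and*
$$(1-x_0z_2)G(z_2)=(1-x_0z_1)G(z_1).\tag{2.6}$$
On the two-dimensional space of affine functions $v$, the functional $\Lambda(v)=v(z_2)G(z_2)-v(z_1)G(z_1)$ is nonzero. It suffices to show that a generator of its kernel has no zero in $\mathcal U_R$.

Suppose instead that $\Lambda(z-z_*)=0$ with $|z_*|<R$. The function $T\mapsto\varphi(T(z_2))-\varphi(T(z_1))$ is analytic on the affine maps near the identity. At the identity it vanishes and has differential $\Lambda$. By the implicit function theorem, it vanishes on a family of affine maps
$$T_t(z)=z-t(z-z_*)+O(t^2).$$
For small $t>0$ and $|z|\le R$,
$$|T_t(z)|\le(1-t)R+t|z_*|+O(t^2)<R.$$
Fix such a $t$. Then $T_t$ maps some disk $\{|z|\le R'\}$ with $R'>R$ into $\mathcal U_R$. For $|x|\le r$ we can therefore write
$$1-xT_t(z)=\big(1-xT_t(0)\big)(1-x'z),\qquad |x'|\le1/R'<r.$$
So $(\varphi\circ T_t)'$ is a nonzero constant multiple of $G_{\mu'}$, where $\mu'$ is the image of $\mu$ under $x\mapsto x'$. This contradicts the minimality of $r$.

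*Step 2: the total change of argument.* The measure $\tilde\mu=(\nu-1)\mu+\delta_{x_0}$ has mass $\nu$. By (2.6), $\int\ell\,d\tilde\mu=2\pi ik$ for an integer $k$. We claim that
$$J:=\int|\operatorname{Im}\ell|\,d\tilde\mu\ge2\pi.$$
This is clear if $k\ne0$. Suppose that $k=0$ and $J<2\pi$. Then the positive and negative parts of $\operatorname{Im}\ell$ each have integral $J/2<\pi$. For each $x$, $\arg(1-xz)$ is monotone along the segment $[z_1,z_2]$, with total change $\operatorname{Im}\ell(x)$. Hence the oscillation of $\arg G$ on this segment is less than $\pi$. The values of $G$ there lie in an open half-plane bounded by a line through $0$, so $\int_{z_1}^{z_2}G\,dz\ne0$. This is a contradiction.

*Step 3: averaging.* The Möbius map $e^\ell$ takes $\overline{\mathcal U}$ onto a closed disk not containing $0$. So $E$ is a translate of $\{\log(1+y):|y|\le\rho\}$ for some $\rho<1$. In particular, $E$ is convex and symmetric about a horizontal line.

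Suppose that this line lies on or above the real axis. Then $w\in E$ implies $\operatorname{Re}w+i|\operatorname{Im}w|\in E$, because this point lies between $w$ and its mirror image. Averaging with respect to $\tilde\mu/\nu$, and using $\int\operatorname{Re}\ell\,d\tilde\mu=0$, gives $iJ/\nu\in E$. Since $0\in E$ and $J\ge2\pi$, we get $2\pi i/\nu\in E$. If the line lies below the real axis, the same argument gives $-2\pi i/\nu\in E$. This proves (2.5).

Finally, (2.5) fails when $|z_1|,|z_2|<\sin(\pi/\nu)$, and it holds for $z_1=\sin(\pi/\nu)$, $z_2=-e^{2\pi i/\nu}z_1$. □

**Corollary 2.4.** *Let $p-\alpha>5/2$ and $f\in S^{n+1}_{p,1}(\alpha)$. Then $D^nf$ is starlike of order $\alpha$ in*
$$|z|<2\sin\frac{\pi}{2(p-\alpha)+1},$$
*and this radius is best possible.*

**Proof.** Put $\nu=2(p-\alpha)+1$ and $\varphi=z^{p+1}D^nf$. Then $\varphi'=z^pD^{n+1}f$, so $\varphi\in\mathcal G_\nu$. Theorem 2.3 with $z_1=0$ shows that $\varphi\ne0$ for $0<|z|<2\sin(\pi/\nu)$. In this disk, Lemma 1.3 applied to $z\varphi'/\varphi$ gives $\operatorname{Re}(z\varphi'/\varphi)<1+p-\alpha$, which is the assertion.

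For sharpness, take $D^{n+1}f=z^{-p}(1-z)^{\nu-1}$. Then $D^nf$ vanishes at $1-e^{2\pi i/\nu}$, a point of modulus $2\sin(\pi/\nu)$. □
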